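# A short convergence proof for periodic agent-state based Q-learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Periodic agent-state based Q-learning (PASQL) learns a periodic policy for a partially observable Markov decision process (POMDP). The main theorem of Sinha, Geist and Mahajan says that it converges to the solution of a periodic dynamic program for all history-dependent learning rates that satisfy the Robbins–Monro conditions. A two-state example shows that this statement is false as printed. We give a short proof of the same conclusion, for the same models and behavior policies, when the rates asymptotically ignore the recent past. This covers all deterministic Robbins–Monro schedules and all history-dependent Robbins–Monro rates that are non-increasing from visit to visit. The proof uses only martingale convergence and an elementary lemma on real sequences. Under the original assumptions alone, the same lemma gives a necessary and sufficient condition for the original conclusion.

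## 1 Introduction

In a partially observed environment, Q-learning is usually run on an *agent state*, that is, a recursively updated summary of past observations and actions. The agent state need not be Markov, so the classical convergence proofs [JJS94, Tsi94] do not apply.

**Convergence of PASQL.** Sinha, Geist and Mahajan [SGM24] introduced PASQL, which keeps one Q-table for each phase of a period $L$. Their Theorem 1 identifies the limit. It is the Q-function of a periodic MDP in which the hidden state is averaged under its limiting distribution. The closest earlier results [KY23, SASM23, KY24] take the learning rates to be reciprocals of visit counts, whereas [SGM24] allows any adapted rates with $\sum_t\alpha_t=\infty$ and $\sum_t\alpha_t^2<\infty$.

Their proof splits the error into three recursions. Two are handled by a general theorem on stochastic approximation with Markov noise. The third needs a case analysis and a nested sequence of bounds.

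**Limitation of the Robbins–Monro conditions.** Consider an agent that cannot see a lamp, which is initially off. Action $1$ pays $1$ if the lamp is on, and then toggles it. Action $0$ leaves it alone. Take the discount factor to be $0$ and choose actions by fair coin flips.

The lamp is on half of the time, so the predicted limit for action $1$ is $1/2$. Successive uses of this action pay $0,1,0,1,\dots$. Rates that give the even-numbered uses twice the weight of the odd-numbered ones satisfy the Robbins–Monro conditions, and they produce the limit $2/3$ (Example 1 in App. A). ***Thus the theorem cannot be proved as printed, and some further condition on the rates is necessary.***

**The idea of the proof.** The example works because the rate carries information about the current hidden state. We therefore condition on the current agent state and action, and on the history up to $m$ steps ago. For large $m$, the hidden state then has nearly its limiting conditional distribution. So the temporal difference at the predicted limit has conditional mean at most $\varepsilon_m$ in absolute value, where $\varepsilon_m\to0$. If the rates are essentially determined by the same information, the remaining noise is a sum of $m+1$ convergent martingales. The limit superior $D$ of the error then satisfies
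$$D\le\gamma D+\varepsilon_m,$$
and hence $D=0$.

This paper makes three contributions.

1. We give a short, self-contained proof of the conclusion of [SGM24, Thm. 1] under one added condition on the rates (Theorem 1).
2. We show that without an added condition the iterates can have the wrong limit, or no limit (Example 1).
3. Under the assumptions of [SGM24] alone, we determine exactly when its conclusion holds (Theorem 2).

## 2 Convergence of periodic agent-state based Q-learning

### 2.1 Model and algorithm

The setting is that of [SGM24]. The sets $\mathsf S,\mathsf Y,\mathsf Z,\mathsf A$ of states, observations, agent states and actions are finite. Given the past, $(S_{t+1},Y_{t+1})$ has law $P(\cdot,\cdot\mid S_t,A_t)$, and $Z_{t+1}=\phi(Z_t,Y_{t+1},A_t)$. The reward is $R_t=r(S_t,A_t)$ and the discount factor is $\gamma\in[0,1)$.

Fix a period $L$ and write $[t]=t\bmod L$. Actions are drawn from a periodic behavior policy, $A_t\sim\mu^{[t]}(\cdot\mid Z_t)$. Hence
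$$X_t=(S_t,Y_t,Z_t,A_t)$$
is a finite Markov chain whose transition matrix depends on $t$ only through $[t]$.

We regard the $L$ tables as one vector indexed by $i=(\ell,z,a)$, with sup norm $\|\cdot\|$. The entry visited at time $t$ is $I_t=([t],Z_t,A_t)$. Put $V_t(\ell,z)=\max_aQ_t(\ell,z,a)$. Starting from any $Q_1$, the algorithm is
$$Q_{t+1}(i)=Q_t(i)+\alpha_t(i)\bigl[R_t+\gamma V_t([t+1],Z_{t+1})-Q_t(i)\bigr].\tag{PASQL}$$

### 2.2 Establishing convergence

The first two assumptions are those of [SGM24].

**Assumption 1.** Each rate $\alpha_t(i)\ge0$ is a function of $(Z_{1:t},A_{1:t})$ and vanishes unless $I_t=i$. For every $i$, almost surely, $\sum_t\alpha_t(i)=\infty$ and $\sum_t\alpha_t(i)^2<\infty$.

**Assumption 2.** The chain has a cyclic limiting distribution $(\zeta^0,\dots,\zeta^{L-1})$. That is, whenever $\mathbb P(X_u=x)>0$,
$$\mathbb P(X_{u+m}=x'\mid X_u=x)-\zeta^{[u+m]}(x')\to0\quad\text{as }m\to\infty,\text{ for all }x'.\tag{1}$$
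Moreover, the marginal $\zeta^\ell(z,a)$ is positive for all $(\ell,z,a)$.

As in [SGM24, App. B], a limiting distribution does not depend on the starting state. The convergence in (1) is uniform in $(u,x)$, because there are only finitely many pairs $([u],x)$. Since $A_t$ is drawn using only $Z_t$ and $[t]$, we have $\zeta^\ell(s\mid z,a)=\zeta^\ell(s\mid z)$.

The predicted limit $Q_\mu$ is the solution of
$$Q_\mu(\ell,z,a)=r^\ell_\mu(z,a)+\gamma\sum_{z'}P^\ell_\mu(z'\mid z,a)\,V_\mu([\ell+1],z'),\tag{2}$$
where $V_\mu(\ell,z)=\max_aQ_\mu(\ell,z,a)$ and
$$r^\ell_\mu(z,a)=\sum_s\zeta^\ell(s\mid z)\,r(s,a),\qquad P^\ell_\mu(z'\mid z,a)=\sum_{s,y'}\zeta^\ell(s\mid z)\,P(y'\mid s,a)\,\mathbf 1\{z'=\phi(z,y',a)\}.$$
The right side of (2) is a $\gamma$-contraction in $\|\cdot\|$, so the solution exists and is unique.

Our added assumption says that, up to a negligible error, the current rate can be computed without looking at the recent past.

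**Assumption 3.** For every $i$ and every $m\ge1$ there are random variables $\beta_t$, $t>m$, with $\beta_t$ a function of $(X_{1:t-m},Z_t,A_t)$, such that almost surely
$$\alpha_t(i)=\beta_t+\theta_t\,\alpha_t(i)+c_t\tag{3}$$
for some path-dependent sequences with $\theta_t\to0$ and $\sum_t|c_t|<\infty$.

**Theorem 1.** *Under Assumptions 1–3, $Q_t\to Q_\mu$ almost surely.*

The proof is in App. C. The next result, proved in App. D, shows that the usual rates satisfy Assumption 3.

**Proposition 1.** *Let Assumption 1 hold, and let $\lambda_n$ be the value of $\alpha_t(i)$ at the $n$-th visit to $i$. Assumption 3 holds if, for each $i$, one of the following is true:*

- *(a) $\alpha_t(i)=g_t\mathbf 1\{I_t=i\}$ for a deterministic sequence $g_t$, which need not be monotone;*
- *(b) $\sum_n|\lambda_{n+1}-\lambda_n|<\infty$ a.s., for instance because $\lambda_n$ is eventually non-increasing;*
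- *(c) $\lambda_{n+1}/\lambda_n\to1$ a.s.*

We note some features of these results.

- In (b) and (c), the rates may otherwise depend on the observed history in any way. Case (b) includes reciprocal visit counts and $\lambda_n=n^{-p}$ for $1/2<p\le1$.
- The chain need not be irreducible, and no mixing rate is used.
- Assumption 3 with lag $m=0$ is already implied by Assumption 1. Requiring it only up to a fixed lag is not enough (Example 2 in App. A).

### 2.3 Characterizing convergence under the original assumptions

For $i=(\ell,z,a)$, the mean temporal difference at $Q_\mu$ when the hidden state is $s$ is
$$h(s,i)=r(s,a)+\gamma\sum_{y'}P(y'\mid s,a)\,V_\mu\bigl([\ell+1],\phi(z,y',a)\bigr)-Q_\mu(i).$$
In this notation, (2) reads
$$\sum_s\zeta^\ell(s\mid z)\,h(s,i)=0.\tag{4}$$
Define the *rate-weighted frequencies* of the hidden state by $b_1=0$ and
$$b_{t+1}(s\mid i)=(1-\alpha_t(i))\,b_t(s\mid i)+\alpha_t(i)\,\mathbf 1\{S_t=s\}.$$
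Put $W_t(i)=\sum_sb_t(s\mid i)\,h(s,i)$. Neither $b_t$ nor $W_t$ involves the iterates $Q_t$.

**Theorem 2.** *Under Assumptions 1 and 2, almost surely,*
$$\frac{\limsup_t\|W_t\|}{1+\gamma}\;\le\;\limsup_t\|Q_t-Q_\mu\|\;\le\;\frac{\limsup_t\|W_t\|}{1-\gamma}.\tag{5}$$
*So, outside a null set, $Q_t\to Q_\mu$ if and only if $W_t\to0$. Moreover, for given dynamics, agent state, behavior policy and rates, the following are equivalent:*

- *(i) $Q_t\to Q_\mu$ a.s. for every reward function and every discount factor;*
- *(ii) $b_t(s\mid\ell,z,a)\to\zeta^\ell(s\mid z)$ a.s. for all $(s,\ell,z,a)$.*

The proof is in App. E. Two cases illustrate the criterion.

- If $Z_t=S_t$, then (ii) is automatic. This explains why the Robbins–Monro conditions suffice for MDPs.
- For the lamp, the weighted frequency of "on" under action $1$ tends to $2/3$, so (ii) fails.

## 3 Related work

**Q-learning with an agent state.** Limits of the form (2) go back to Singh, Jaakkola and Jordan [SJJ94]. Convergence with reciprocal-count rates was proved for finite windows in [KY23], for general agent states in [SASM23], and for general ergodic environments in [KY24].

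The proof of Kara and Yüksel [KY24] is the closest to ours, and it is the simplest earlier proof we know. It centers the noise at the fixed point, as we do; this idea also appears in [SL99]. It then uses three auxiliary recursions, a case analysis around a threshold, and iterated bounds. We replace these by one recursion and one inequality between limits superior. Their class of environments is larger than ours, and our class of rates is larger than theirs.

**Stochastic approximation with Markov noise.** Other analyses of non-Markovian learning invoke the ODE method [CSBD24, EVM26, VBB26] or solve a Poisson equation [Kar26], following [BMP90]. Regularity conditions like (b) and (c) of Proposition 1 are familiar in that literature. Our proof uses neither method. The view of learning rates as implicit sampling weights appears, for average-reward MDPs, in [CN25].

**Origin of the tools.** Conditioning on the past at a lag, and splitting the noise into martingales along residue classes, is used in the finite-time analysis of Qu and Wierman [QW20]. Lemma 1 below is a standard type of deterministic estimate; see [WCK96] for related necessary and sufficient conditions on noise sequences. What we add is to include the current pair $(Z_t,A_t)$ in the lagged conditioning and to match this with Assumption 3. This lets a single argument treat both time-based and history-dependent rates.

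## 4 Discussion

**Relation to the printed theorem.** Theorem 1 has one more hypothesis than [SGM24, Thm. 1]. That hypothesis cannot be dropped, but it is only a sufficient condition. Theorem 2 covers every instance in which the printed conclusion is true. The sub-optimality bound of [SGM24] concerns $Q_\mu$ alone and does not involve the rates, so our examples do not affect it.

**The gap in the original argument.** Appendix D of [SGM24] asserts that, for an irreducible aperiodic chain $S_t$, the recursion $x_{t+1}=(1-\alpha_t)x_t+\alpha_tf(S_t)$ tends to the stationary mean of $f$ for all adapted Robbins–Monro rates. For independent fair bits $S_t$, with $f(s)=s$ and $\alpha_t=S_t/t$, it tends to $1$ instead of $1/2$.

**Regularized variants.** Our proofs use only one property of $q\mapsto\max_aq(a)$, namely that it is $1$-Lipschitz in the sup norm. The regularized maximum $q\mapsto\max_p\{\langle p,q\rangle-\Omega(p)\}$, taken over distributions $p$ on $\mathsf A$, has this property too. Theorems 1 and 2 therefore hold for the regularized algorithms of [SGM25]. The theorems of that paper also need an added condition, since Example 1 with $\gamma=0$ applies to them unchanged.

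## A Counterexamples

In both examples $L=1$, the sets $\mathsf Y$ and $\mathsf Z$ are singletons, and the actions are independent fair bits. A table is therefore indexed by the action alone.

### A.1 Example 1: Assumptions 1 and 2 do not suffice

Take any $\gamma\in[0,1)$ and put $v=1/(1-\gamma)$. Let $\mathsf S=\{0,1\}$ and
$$S_1=0,\qquad S_{t+1}=S_t+A_t\bmod2,\qquad r(s,0)=1,\qquad r(s,1)=s.$$
From any starting point, $(S_t,A_t)$ is uniform on $\{0,1\}^2$ after two steps. So the chain is irreducible and aperiodic, and Assumption 2 holds. Equation (2) gives $Q_\mu(0)=v$ and $Q_\mu(1)=\gamma v+\tfrac12$.

Choose deterministic weights $w_n\in\{1,2\}$. At the $n$-th use of an action, update its entry with the rate
$$\lambda_n=\frac{w_n}{w_1+\dots+w_n}.$$
Since $1/(2n)\le\lambda_n\le2/n$, Assumption 1 holds.

Start from $Q_1\equiv v$. As $\lambda_n\le1$, induction gives $Q_t(0)=v\ge Q_t(1)$ for all $t$. The target at the $k$-th use of action $1$ is therefore $\gamma v+\mathbf 1\{k\text{ even}\}$. After $n\ge1$ uses,
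$$Q_t(1)=\gamma v+\frac{\sum_{k\le n,\ k\text{ even}}w_k}{\sum_{k\le n}w_k}.$$

- **Wrong limit.** Let $w_k=2$ for even $k$ and $w_k=1$ for odd $k$. Then $Q_t(1)\to\gamma v+\frac23\ne Q_\mu(1)$ almost surely.
- **No limit.** Use these weights on the blocks $j!\le k<(j+1)!$ with $j$ even, and exchange the two values on the blocks with $j$ odd. The fraction then has both $\frac13$ and $\frac23$ as limit points.

The learned policy can also change. Take the first choice of weights, $\gamma=0$ and $r(s,0)=\frac35$. Then $Q_t\to(\frac35,\frac23)$, while $Q_\mu=(\frac35,\frac12)$.

### A.2 Example 2: no fixed lag suffices

Fix $m\ge1$. Let the hidden state store the last $m$ actions, and let $R_t=A_{t-m}$ and $\gamma=0$. Assumption 2 holds with the uniform distribution, and $Q_\mu\equiv\frac12$.

Set $\alpha_t(a)=A_{t-m}\mathbf 1\{A_t=a\}/t$ for $t>m$, and $\alpha_t(a)=0$ otherwise. Along multiples of $m+1$ the numerators are independent Bernoulli$(\frac14)$ variables, so Assumption 1 holds. Condition (3) holds for every lag up to $m$, with $\beta_t=\alpha_t(a)$. But every update with a positive rate has target $1$, so $Q_t(a)\to1$.

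## B Two elementary tools

A square-integrable martingale converges almost surely on the event that the conditional variances of its increments have a finite sum [Dur19, Thm. 4.5.2]. We use the following special case.

**(M)** *Let $(\mathcal H_k)$ be a filtration. Let each $\beta_k$ be bounded and $\mathcal H_k$-measurable, with $\sum_k\beta_k^2<\infty$ a.s. Let the $\xi_k$ be uniformly bounded and $\mathcal H_{k+1}$-measurable, with $\mathbb E[\xi_k\mid\mathcal H_k]=0$. Then $\sum_k\beta_k\xi_k$ converges a.s.*

In our applications each $\beta_k$ takes finitely many values, so it is bounded. The second tool is deterministic.

**Lemma 1.** *Let $\alpha_t\ge0$, $\alpha_t\to0$ and $\sum_t\alpha_t=\infty$. Suppose that, for all large $t$,*
$$x_{t+1}=(1-\alpha_t)x_t+\alpha_tu_t+\eta_t,$$
*where the series $\sum_t\eta_t$ converges. Then $\limsup_t|x_t|\le\limsup_t|u_t|$.*

*Proof.* Let $\tau_t=\sum_{k\ge t}\eta_k$, which tends to $0$, and let $y_t=x_t+\tau_t$. Then
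$$y_{t+1}=(1-\alpha_t)y_t+\alpha_t(u_t+\tau_t).$$
Take any $C>\limsup_t|u_t|$. For all large $t$ we have $\alpha_t\le1$ and $|u_t+\tau_t|\le C$, so
$$|y_{t+1}|-C\le(1-\alpha_t)(|y_t|-C).$$
Since $\sum_t\alpha_t=\infty$, the products of the factors $1-\alpha_t$ tend to $0$. Hence $\limsup_t|x_t|=\limsup_t|y_t|\le C$. ∎

## C Theorem 1: Convergence of PASQL

### C.1 Step 1: The error is bounded

Let $\Delta_t=Q_t-Q_\mu$, and define
$$e_t=R_t+\gamma V_\mu([t+1],Z_{t+1})-Q_\mu(I_t),\qquad d_t=\gamma\,(V_t-V_\mu)([t+1],Z_{t+1}).$$
Because $\alpha_t(i)=0$ unless $I_t=i$, the update gives, for every $i$,
$$\Delta_{t+1}(i)=(1-\alpha_t(i))\,\Delta_t(i)+\alpha_t(i)\,(d_t+e_t).\tag{6}$$
Here $|d_t|\le\gamma\|\Delta_t\|$, and $|e_t|\le K$ for a constant $K$.

Almost surely, all rates are eventually at most $1$. From then on, (6) is a convex combination, so
$$\|\Delta_{t+1}\|\le\max\{\|\Delta_t\|,\ \gamma\|\Delta_t\|+K\}\le\max\{\|\Delta_t\|,\ K/(1-\gamma)\}.$$
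Thus $D=\limsup_t\|\Delta_t\|$ is finite almost surely.

### C.2 Step 2: The lagged mean of the noise is small

For $m\ge1$ and $t>m$, let
$$\mathcal G_t=\sigma(X_{1:t-m},Z_t,A_t),\qquad\bar e_t=\mathbb E[e_t\mid\mathcal G_t].$$
By the definition of $h$, we have $\mathbb E[e_t\mid X_{1:t}]=h(S_t,I_t)$. So, on the event $\{I_t=i\}$ with $i=(\ell,z,a)$, the Markov property gives
$$\bar e_t=\frac{\sum_s\mathbb P(S_t=s,\,Z_t=z,\,A_t=a\mid X_{t-m})\;h(s,i)}{\mathbb P(Z_t=z,\,A_t=a\mid X_{t-m})}.$$
Let $m\to\infty$. By (1), the denominator tends to $\zeta^\ell(z,a)>0$. The numerator tends to $\zeta^\ell(z,a)\sum_s\zeta^\ell(s\mid z)h(s,i)$, which is $0$ by (4). Both limits are uniform in $t$ and $X_{t-m}$. Hence there are constants $\varepsilon_m\to0$ such that $|\bar e_t|\le\varepsilon_m$ a.s. for all $t>m$.

### C.3 Step 3: The remaining noise has a convergent sum

Fix $i$ and $m$, take $\beta_t,\theta_t,c_t$ from Assumption 3, and put $\xi_t=e_t-\bar e_t$. Then $|\xi_t|\le2K$ and $\mathbb E[\xi_t\mid\mathcal G_t]=0$. By (3) and Assumption 1, $\sum_t\beta_t^2<\infty$ a.s.

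The variable $\beta_t$ is $\mathcal G_t$-measurable, $\xi_t$ is a function of $X_{1:t+1}$, and
$$\mathcal G_t\subseteq\sigma(X_{1:t+1})\subseteq\mathcal G_{t+m+1}.$$
So (M) applies along each residue class of $t$ modulo $m+1$. Adding these $m+1$ series and the absolutely convergent series $\sum_tc_t\xi_t$ shows that $\sum_t(\beta_t+c_t)\xi_t$ converges a.s.

### C.4 Conclusion

By (3), the recursion (6) can be written as
$$\Delta_{t+1}(i)=(1-\alpha_t(i))\,\Delta_t(i)+\alpha_t(i)\,\bigl(d_t+\bar e_t+\theta_t\xi_t\bigr)+(\beta_t+c_t)\,\xi_t.$$
Lemma 1 gives $\limsup_t|\Delta_t(i)|\le\gamma D+\varepsilon_m$ a.s. There are finitely many $i$ and countably many $m$. So, almost surely,
$$D\le\gamma D+\varepsilon_m\quad\text{for all }m.$$
Since $D<\infty$, $\gamma<1$ and $\varepsilon_m\to0$, we get $D=0$. ∎

## D Proposition 1: Admissible learning rates

Fix $i$ and $m$. In case (a), take $\beta_t=\alpha_t(i)$ and $\theta_t=c_t=0$.

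For (b) and (c), let $N_t$ be the number of visits to $i$ at times $1,\dots,t$. Set $\lambda_0=0$ and
$$\beta_t=\lambda_{N_{t-m}}\mathbf 1\{I_t=i\}.$$
By Assumption 1, this is a function of $(X_{1:t-m},Z_t,A_t)$. If $I_t\ne i$, both $\alpha_t(i)$ and $\beta_t$ vanish. If $t$ is the time of the $n$-th visit and $n>m$, then $\alpha_t(i)=\lambda_n$ and $\beta_t=\lambda_{n-j}$ for some $1\le j\le m$.

In case (b), it follows that
$$|\alpha_t(i)-\beta_t|\le\sum_{k=n-m}^{n-1}|\lambda_{k+1}-\lambda_k|.$$
Each increment occurs for at most $m$ values of $n$. So $c_t=\alpha_t(i)-\beta_t$ is absolutely summable, and (3) holds with $\theta_t=0$.

In case (c), $\beta_t/\alpha_t(i)\to1$ along the visits. Take $\theta_t=1-\beta_t/\alpha_t(i)$ at all sufficiently late visits and $\theta_t=0$ at other times. The finitely many remaining discrepancies are absorbed in $c_t$. ∎

## E Theorem 2: Exact criterion for convergence

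Step 1 of App. C does not use Assumption 3, so (6) holds and $D<\infty$ a.s. The definition of $b_t$ gives
$$W_{t+1}(i)=(1-\alpha_t(i))\,W_t(i)+\alpha_t(i)\,h(S_t,I_t).$$
Subtracting this from (6), we find that $x_t=\Delta_t(i)-W_t(i)$ satisfies
$$x_{t+1}=(1-\alpha_t(i))\,x_t+\alpha_t(i)\,d_t+\alpha_t(i)\bigl(e_t-h(S_t,I_t)\bigr).$$
The last terms have an a.s. convergent sum, by (M) with the filtration $\sigma(X_{1:t})$. Lemma 1 gives $\limsup_t\|\Delta_t-W_t\|\le\gamma D$. By the triangle inequality,
$$(1-\gamma)D\le\limsup_t\|W_t\|\le(1+\gamma)D,$$
which is (5).

If (ii) holds, then $W_t\to0$ by (4), and (i) follows from (5).

Conversely, assume (i). Fix $s_0$, and take $\gamma=0$ and $r(s,a)=\mathbf 1\{s=s_0\}$. Then $Q_\mu(\ell,z,a)=\zeta^\ell(s_0\mid z)$. The sequences $Q_t(i)$ and $b_t(s_0\mid i)$ satisfy the same recursion, so their difference tends to $0$ by Lemma 1. This gives (ii). ∎
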